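# Approximate DBSCAN and Near Neighbor Search in High Dimensions Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast constant-factor approximations to DBSCAN in high dimensions rely on locality sensitive hashing, and hence on random bits. We show that the randomness can be removed. Fix constants $c>1$ and $\rho_u,\rho_q>0$ with $c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1}$. We give a deterministic $c$-approximate near neighbor structure for $n$ points in $\mathbb R^D$ that is built in time $D^{O(1)}n^{1+\rho_u}$ and answers every query in time $D^{O(1)}n^{\rho_q}$. The power of $D$ depends on the constants. For $D=n^{o(1)}$ this matches the optimal trade-off of randomized data-dependent hashing, up to an arbitrarily small loss in the exponents.

As a consequence, $O(c)$-approximate DBSCAN takes deterministic time $D^{O(1)}n^{1+O(1/c^2)}$ on every input. If the density threshold is at least $n^\gamma$ for a constant $\gamma>0$, an $O(\gamma^{-2})$-approximation takes time $D^{O(1)}n^{1+\delta}$ for every constant $\delta>0$. For every constant $c>1$ we also obtain query time $D^{O(1)}\log n$ with deterministic polynomial preprocessing. To our knowledge, this was previously open for all factors below 3.

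## Introduction

DBSCAN (Ester et al. 1996) calls a point a core point if at least $k$ data points lie within distance $\varepsilon$ of it, and forms clusters by linking nearby core points. A direct implementation takes quadratic time. Grid-based approximations are linear in $n$ but exponential in the dimension (Gan and Tao 2017a).

Esfandiari, Mirrokni, and Zhong (2021) avoid both costs with an $\tilde O(nD)$-time variant, whose guarantee is statistical and concerns large samples from a regular density. Their hash function is a grid shifted along the main diagonal, so it has just one random parameter. In fact, $D+1$ fixed values of this parameter suffice to place every $\varepsilon$-ball inside a cell (Chan 1998). These cells have diameter about $D^{3/2}\varepsilon$, however, so on worst-case data the approximation factor grows with the dimension. We ask whether one can keep the speed and the determinism of this grid and still approximate DBSCAN within a constant factor.

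With randomness, constant factors come from locality sensitive hashing (LSH) (Indyk and Motwani 1998); see Okkels et al. (2025) for its use in DBSCAN. Data-dependent LSH finds $c$-approximate near neighbors with exponent $1/(2c^2-1)$ (Andoni and Razenshteyn 2015). Andoni et al. (2017) extend this to a full trade-off between space and query time, and prove it optimal in a general model of hashing.

Much less is known without randomness. Las Vegas structures never miss a neighbor, but their running time is random (Pagh 2016; Ahle 2017; Wei 2019). The structure of Kushilevitz, Ostrovsky, and Rabani (2000) is correct for all queries with high probability, but its construction is randomized. Indyk (2000) gave a deterministic structure of polynomial size for Hamming space, with factor arbitrarily close to 3. Krauthgamer, Petruschka, and Petruschka (2026) obtain further deterministic structures by splitting the coordinates into blocks. For batches of queries, fast matrix multiplication gives deterministic subquadratic algorithms (Karppa et al. 2020; Alman, Chan, and Williams 2020), and the latter is faster than hashing when $c$ is very close to 1. We know of no earlier deterministic construction that attains the LSH exponents.

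We prove three results.

1. **The whole trade-off is deterministic** (Theorem 3). Every pair of positive exponents strictly above the curve of Andoni et al. (2017) is attained, including the preprocessing time and for every query. The bounds carry a factor $D^{O(1)}$ whose degree depends on $c$ and the exponents.
2. **DBSCAN** (Theorem 12). Up to such a factor, $c$-approximate DBSCAN takes deterministic time $kn^{1+\rho}$ for any constant $\rho>1/(2c^2-1)$, and $8c$-approximate DBSCAN takes time $n^{1+3\rho}$. For $k\ge n^\gamma$, a factor $O(\gamma^{-2})$ takes time $n^{1+\delta}$ for any constant $\delta>0$. Polynomially large $k$ is the choice made in level set estimation (Jiang 2017), although our guarantee is a worst-case approximation and not a statistical rate.
3. **Logarithmic query time** (Theorem 14). For every constant $c>1$, deterministic polynomial preprocessing gives query time $O(D^A\log n)$, where $A$ is an absolute constant.

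The constants and polynomial degrees are large, and we make no claim about practical speed.

The obstacle to derandomizing LSH is that its analysis fixes a query before drawing the hash function. We divide the seed of each hashing step into two parts. The first part keeps the buckets small. This depends only on the data, so we find a good value by exhaustive search. The second part keeps a query together with its neighbor. This needs only pairwise independence, so we retain all of its values that leave the buckets small. Each step shrinks the data by a large fixed power of $D$. Searching for the first part then takes $D^{O(1)}$ time per point, while branching over the second barely changes the exponent.

Several ingredients are borrowed. Peeling off dense caps and using two filter thresholds come from Andoni and Razenshteyn (2015) and Andoni et al. (2017). Pivots appear in Andoni, Razenshteyn, and Shekel Nosatzki (2017). Ahle (2017) and Wei (2019) check filters exhaustively on a small universe, and the batch algorithms above use expanders to sample coordinates.

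## Algorithm

Throughout, $X$ is a set of $n\ge2$ points in $\mathbb R^D$, where $D\ge2$ and repeated points are allowed. We write $\|\cdot\|$ for the Euclidean norm and $B(q,r)$ for a closed ball. We count elementary operations on real numbers at unit cost, and use rounding only to locate grid cells and to discretize bounded numbers. Hidden constants, including those in $D^{O(1)}$, may depend on the parameters declared constant. They never depend on $n$, $D$, $k$ or the points.

### Approximate DBSCAN and Near Neighbors

Let $C_\varepsilon=\{x\in X:|X\cap B(x,\varepsilon)|\ge k\}$. Let $G_\varepsilon$ be the graph on $C_\varepsilon$ joining points at distance at most $\varepsilon$. We use the sandwich notion of approximation of Gan and Tao (2017b), in which $k$ is not relaxed.

**Definition 1** (Approximate DBSCAN)**.** *A $c$-approximate DBSCAN clustering consists of a set $\hat C$ with $C_\varepsilon\subseteq\hat C\subseteq C_{c\varepsilon}$ and a partition of $\hat C$. Each component of $G_\varepsilon$ must lie in one part, and each part in one component of $G_{c\varepsilon}$. Every other data point is either noise or attached to a point of $\hat C$ within distance $c\varepsilon$. No point within distance $\varepsilon$ of $C_\varepsilon$ is noise.*

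**Definition 2** (Near neighbors)**.** *Given $q\in\mathbb R^D$, a $(c,r)$-near neighbor structure returns either a point of $X\cap B(q,cr)$ or nothing. It must return a point whenever $X\cap B(q,r)\neq\emptyset$.*

### Deterministic Hashing

Our main theorem gives slightly more than Definition 2, because DBSCAN needs to count neighbors.

**Theorem 3** (Main theorem)**.** *Let $c>1$ and $\rho_u,\rho_q>0$ be constants with*
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1}.\tag{1}$$
*Given $X$ and $r>0$, a deterministic algorithm builds in time $D^{O(1)}n^{1+\rho_u}$ a family of nonempty subsets of $X$, called groups. Each point lies in at most $D^{O(1)}n^{\rho_u}$ groups. Given any $q\in\mathbb R^D$, the algorithm lists pointers to groups in time $D^{O(1)}n^{\rho_q}$, so that:*

1. *the listed groups cover $X\cap B(q,r)$;*
2. *each listed group is contained in $B(q,2cr)$;*
3. *each listed group is returned with one of its points that lies in $B(q,cr)$.*

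*In particular, this is a $(c,r)$-near neighbor structure.*

The basic step finds either a dense cap or a way of hashing that works for all queries. For $\alpha\in(0,1)$ and $b\in[\alpha,1/\alpha]$, put
$$\kappa=\frac{1-2\alpha b+b^2}{1-\alpha^2},\qquad \sigma_u=\kappa-1=\frac{(b-\alpha)^2}{1-\alpha^2},\qquad \sigma_q=\kappa-b^2=\frac{(1-\alpha b)^2}{1-\alpha^2}.$$

**Lemma 4** (Splitting)**.** *Fix $\alpha,b$ as above and $\delta\in(0,1/2)$. There is a constant $\zeta\in(0,1)$ and, for all sufficiently large $D$, there are numbers $H\ge2$ and $\tau\ge D^{-O(1)}$ with the following property. Given a nonempty multiset $Y$ of unit vectors in $\mathbb R^D$, a deterministic algorithm returns a cap or a split in time $|Y|D^{O(1)}$.*

*A **cap** is a unit vector $e$ with $\langle e,y\rangle\ge\zeta$ for at least $\tau|Y|$ elements $y\in Y$.*

*A **split** consists of at most $D+1$ pivots from $Y$ and a family of subsets of $Y$, called buckets, such that:*

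- *(i) for every $v\in\mathbb R^D$, some pivot $y$ has $\langle v,y\rangle\ge-\delta\|v\|$;*
- *(ii) each bucket has at most $H^{\delta-1}|Y|$ elements, and each element lies in at most $H^{\sigma_u+\delta}$ buckets;*
- *(iii) for every unit vector $v$, one can list in time $D^{O(1)}$ at most $H^{\sigma_q+\delta}$ buckets that cover $\{y\in Y:\langle v,y\rangle\ge\alpha+\delta\}$.*

We will reduce Theorem 3 to the case where $r=1$ and the data lie in a ball of constant radius. Algorithms 1 and 2 handle that case. Empty children are omitted.

---
**Algorithm 1** Build$(P,o,R)$, for $P\subseteq B(o,R)$

1. If $|P|=1$ or $R\le(c-1)/2$, create a leaf with group $P$, choose any point of $P$ as its pivot, and stop.
2. Move the points within distance $(1-\delta)R$ of $o$ out of $P$, into a *ball child* with center $o$ and radius $(1-\delta)R$.
3. While $P\ne\emptyset$, apply Lemma 4 to the directions $(x-o)/\|x-o\|$, $x\in P$.
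   - If it returns a cap $e$, move the points of the cap into a *ball child* with center $o+\zeta Re/2$ and radius $R\sqrt{1-\zeta^2/4}$.
   - If it returns a split, make the current $P$ the group of this node and store the pivots. Create a *hash child* with center $o$ and radius $R$ for each bucket, and leave the loop.
4. Build all children recursively.

---
**Algorithm 2** Query$(q)$, at a node with center $o$ and radius $R$

1. At a leaf, list the group and its pivot if the pivot lies in $B(q,c)$, and stop.
2. Query all ball children. If this node has no group, stop.
3. If $(1+\delta)(\|q-o\|^2+R^2)\le c^2$, list the group together with the pivot closest to $q$.
4. Otherwise, if $q\ne o$, query the hash children given by Lemma 4(iii) for the direction of $q-o$.

---

## Theoretical Analysis for Near Neighbor Search

We use the method of conditional expectations (Raghavan 1988) and the following Chernoff bound for expander walks.

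**Lemma 5** (Gabber and Galil 1981; Healy 2008)**.** *There is an absolute constant $c_E>0$ and, for every perfect square $N$, an explicit 8-regular graph on $N$ vertices with the following property. Let $F_1,\dots,F_t$ be functions from the vertices to $[-1,1]$, and let $(\omega_1,\dots,\omega_t)$ be a uniformly random walk. Then for all $s>0$,*
$$\Pr\Big[\Big|\frac1t\sum_{i=1}^t\big(F_i(\omega_i)-\mathbb EF_i\big)\Big|\ge s\Big]\le2e^{-c_Es^2t}.$$

### Explicit Embeddings

Let $N=2^{4\lceil\log_2D\rceil}$. The standard construction from cubic polynomials gives vectors $g_\omega\in\{\pm1\}^D$, indexed by a set $\Omega$ of size $N$, whose coordinates are uniform and 4-wise independent for uniform $\omega$. Hence
$$\mathbb E_\omega\langle g_\omega,x\rangle\langle g_\omega,y\rangle=\langle x,y\rangle,\qquad\mathbb E_\omega\langle g_\omega,x\rangle^4\le3\|x\|^4.\tag{2}$$
We identify $\Omega$ both with the field of $N$ elements and with the vertex set in Lemma 5.

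**Lemma 6** (Bounded coordinates)**.** *For every $\zeta\in(0,1)$ there are $L$ and a finite set $\Lambda\subset[-L,L]$, depending only on $\zeta$, and a map $x\mapsto f_x\in\Lambda^\Omega$ computable in time $O(DN)$, such that $|\mathbb E_\omega f_x(\omega)f_y(\omega)-\langle x,y\rangle|\le\zeta$ whenever $\|x\|,\|y\|\le1$.*

*Proof.* Let $L=\lceil15/\zeta\rceil$. Obtain $f_x(\omega)$ by clipping $\langle g_\omega,x\rangle$ to $[-L,L]$ and rounding to a multiple of $1/L$. By (2), clipping has mean squared error at most $3/L^2$. So the total error has $L^2$ norm at most $3/L$, and inner products change by at most $6/L+9/L^2\le\zeta$. □

The next lemma is the deterministic form of the diagonal grid.

**Lemma 7** (Chan 1998)**.** *Consider the $D+1$ grids of side $3(D+1)$ shifted by $3i\cdot(1,\dots,1)$ for $i=0,\dots,D$. Every ball $B(q,1)$ lies inside a cell of one of them.*

*Proof.* In each coordinate, the grid hyperplanes sit at the multiples of 3, and each multiple belongs to exactly one grid. An interval of length 2 contains at most one multiple of 3. So each coordinate rules out at most one grid. □

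We now map a cell into a ball of constant radius while preserving short distances. Randomized embeddings of this kind appear in Bartal, Recht, and Schulman (2011).

**Lemma 8** (Bounded radius)**.** *Fix $c>1$ and $\xi\in(0,1)$. For each grid cell $Q$ there is a map $\phi:Q\to\mathbb R^{O(D^6)}$, computable in time $O(D^6)$, whose values have norm $O(1)$ and which satisfies, for all $x,y\in Q$,*
$$\min(\|x-y\|,3c)^2-\xi\le\|\phi(x)-\phi(y)\|^2\le\|x-y\|^2+\xi.$$

*Proof.* Translate a corner of $Q$ to the origin, so that $|\langle g_\omega,x\rangle|\le3D(D+1)$ on $Q$. Let $T=162c^3/\xi$, $h=\xi/(8T)$ and $\psi(s)=\max(T-|s|,0)$. For $\omega\in\Omega$ and $s\in h\mathbb Z$ with $|s|\le3D(D+1)+T$, define
$$\phi(x)_{\omega,s}=\sqrt{\frac{h}{2TN}}\;\psi(\langle g_\omega,x\rangle-s).$$
Then $\|\phi(x)\|\le2T$. For $\Delta\ge0$ let
$$F(\Delta)=\frac1{2T}\int\big(\psi(s+\Delta)-\psi(s)\big)^2ds=\frac{(\psi*\psi)(0)-(\psi*\psi)(\Delta)}{T}.$$
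The function $\psi*\psi$ is even and unimodal, so $F$ is nondecreasing. Direct integration gives $F(\Delta)=\Delta^2-\Delta^3/(2T)$ on $[0,T]$. Together with $F\ge0$ and $\int(\psi')^2=2T$, this gives
$$\Delta^2-\Delta^3/T\le F(\Delta)\le\Delta^2\qquad\text{for all }\Delta\ge0.$$

The integrand has total variation at most $8T^2$. Comparing the integral with its Riemann sum shows that $\|\phi(x)-\phi(y)\|^2$ is within $4Th=\xi/2$ of $\mathbb E_\omega F(|\langle g_\omega,v\rangle|)$, where $v=x-y$. By (2), this expectation is at most $\|v\|^2$. If $\|v\|\le3c$, it is at least $\|v\|^2-3\|v\|^3/T\ge\|v\|^2-\xi/2$. For longer $v$, scale $v$ down to length $3c$ and use monotonicity. □

### Parameters Used in the Analysis

Fix $\alpha,b,\delta$ as in Lemma 4. We choose constants in the following order.

- Take $\lambda\in(1,2)$ with $\lambda^3\kappa<\kappa+\delta/2$.
- Put $j=\lceil(\kappa+3)/\delta\rceil$ and $\zeta=1/(12j^2)$. Note that $\zeta\le\delta/4$.
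- Take $L$ and $\Lambda$ from Lemma 6 for this $\zeta$.
- Take $\theta>0$ so small that $16\lambda^2\kappa L^2\theta^2\le\lambda-1$ and $j\theta^2\le c_E\zeta^2/L^4$.

Let $t$ be the least integer for which $H:=e^{t\theta^2/2}$ is at least $N^{6/\delta}$. Put $\tau=H^{-j}$ and $p=H^{-\kappa-\delta/2}$. Since $t=\Theta(\log D)$, the quantities $H$, $1/\tau$, $1/p$, $8^t$ and $|\Lambda|^t$ are all $D^{O(1)}$. We assume that $D$ exceeds a large constant. In particular, $t$ and $H$ are large and $t\le N$.

### Filters on Short Words

For $w,w'\in\mathbb R^t$ write $[w,w']=\frac1t\sum_iw_iw'_i$. A *word* is an element of $\Lambda^t$. It is *regular* if $[w,w]\ge1/4$, and then $\hat w=w/\sqrt{[w,w]}$ has entries of absolute value at most $2L$. Two regular words are *close* if $[\hat w,\hat w']\ge\alpha$. Two words are *correlated* if $[w,w']>3\zeta$. A multiset $W$ of words is *spread* if two independent uniform elements of $W$ are correlated with probability at most $8\tau$.

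A *filter* is a vector $z\in\{\pm1\}^t$. It *stores* a regular word $w$ if $[z,\hat w]\ge\theta$, and is *probed* by a regular word $w'$ if $[z,\hat w']\ge b\theta$. It *serves* $(w,w')$ if both happen. It is *heavy* for $W$ if it stores more than $H^{\delta-1}|W|$ elements of $W$.

**Lemma 9.** *Let $z$ be a uniformly random filter.*

1. *It stores a given word with probability at most $H^{-1}$, and is probed by it with probability at most $H^{-b^2}$.*
2. *It serves a given close pair with probability at least $p$.*
3. *It is heavy for a given spread multiset with probability at most $p/2$.*

*Proof.* For nonzero $a\in\mathbb R^t$ and $s>0$, Hoeffding's inequality gives
$$\Pr\big([z,a]\ge s\theta\big)\le H^{-s^2/[a,a]}.\tag{3}$$
This proves the first claim.

For the second, first consider unit vectors $e,e'$ with inner product exactly $\alpha$. The vector $\frac{(1-\alpha b)e+(b-\alpha)e'}{1-\alpha^2}$ lies in their cone, has squared length $\kappa$, and has inner products $1$ and $b$ with them. The angle between $\hat w$ and $\hat w'$ is at most the angle between $e$ and $e'$. So their cone contains a vector $m$ with
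$$[m,m]=\kappa,\qquad[m,\hat w]\ge1,\qquad[m,\hat w']\ge b.$$
Since $[\hat w,\hat w']\ge0$, both coefficients of $m$ are at most $\sqrt\kappa$, and therefore $|m_i|\le4L\sqrt\kappa$.

Let $\nu$ be the product distribution on $\{\pm1\}^t$ with means $\mu_i=\lambda\theta m_i$. Our choice of $\theta$ gives $\mu_i^2\le\lambda-1<1$. Under $\nu$, the variables $[z,\hat w]$ and $[z,\hat w']$ have means at least $\lambda\theta$ and $\lambda b\theta$, and variances at most $1/t$. By Chebyshev's inequality, the event $E$ that $z$ serves the pair has $\nu(E)\ge1-O(1/t)$.

A sign with mean $\mu$ has relative entropy $\sum_{l\ge1}\frac{\mu^{2l}}{2l(2l-1)}\le\frac{\mu^2}2(1+\mu^2)$ with respect to a uniform sign. So $\nu$ has relative entropy at most $\lambda^3\kappa\ln H$ with respect to the uniform distribution. The data processing inequality gives
$$\nu(E)\ln\frac1{\Pr(E)}\le\lambda^3\kappa\ln H+\ln2.$$
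Since $\lambda^3\kappa<\kappa+\delta/2$, we get $\Pr(E)\ge p$ for large $D$.

For the third claim, let $\pi(z)$ be the fraction of $W$ that $z$ stores. Then $\mathbb E\,\pi(z)^j$ is the probability that $z$ stores $j$ independent uniform elements $w_1,\dots,w_j$ of $W$. Some two of them are correlated with probability at most $8j^2\tau\le H^{1-j}$. Suppose instead that they are regular and pairwise uncorrelated. Then $a=\sum_i\hat w_i$ has $[a,a]\le j+12\zeta j^2=j+1$, and storing all of them forces $[z,a]\ge j\theta$. By (3), this has probability at most $H^{-j^2/(j+1)}\le H^{1-j}$.

Thus $\mathbb E\,\pi(z)^j\le2H^{1-j}$. By Markov's inequality, $z$ is heavy with probability at most $2H^{1-\delta j}\le2H^{-\kappa-2}\le p/2$. □

**Lemma 10.** *Given the histogram of a spread multiset $W$, one can deterministically find in time $D^{O(1)}$ a set of filters, none heavy for $W$, with the following properties. Every close pair in $\Lambda^t\times\Lambda^t$ is served. Every word is stored by $O(tH^{\sigma_u+\delta/2})$ of the filters and probes $O(tH^{\sigma_q+\delta/2})$ of them.*

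*Proof.* Let $V=|\Lambda|^t$ and $M=\lceil2\ln(4V^2)/p\rceil$, and put
$$d_u=2MH^{-1}+\log_2(4V),\qquad d_q=2MH^{-b^2}+\log_2(4V).$$
Consider $M$ independent uniform filters. Let $s_u(w)$ count those that store $w$, and $s_q(w)$ those that $w$ probes. Let $U$ count the close pairs served by no non-heavy filter among them. Define
$$\Phi=U+\sum_w2^{s_u(w)-d_u}+\sum_w2^{s_q(w)-d_q}.$$
By Lemma 9,
$$\mathbb E\Phi\le V^2e^{-Mp/2}+Ve^{MH^{-1}}2^{-d_u}+Ve^{MH^{-b^2}}2^{-d_q}\le3/4.$$

Now $\Phi$ is a sum of $O(V^2)$ terms, each a product with one factor per filter. Its conditional expectations can therefore be computed in time $D^{O(1)}$ by enumerating $\{\pm1\}^t$. Fix the filters one at a time without increasing the expectation. At the end $\Phi<1$, so $U=0$, and $s_u(w)<d_u$ and $s_q(w)<d_q$ for all $w$. Finally, discard the heavy filters. □

### Splitting the Data

*Proof of Lemma 4.* **Pivots.** Compute the mean $\bar y$ of $Y$. If $\|\bar y\|>\delta$, then $e=\bar y/\|\bar y\|$ has $\langle e,y\rangle\ge\delta/2$ for at least a $\delta/2$ fraction of $Y$. Since $\delta/2\ge\max(\zeta,\tau)$, we return this cap. Otherwise, Carathéodory elimination finds in time $|Y|D^{O(1)}$ at most $D+1$ elements whose convex hull contains $\bar y$. These pivots satisfy (i).

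**Samples.** Fix distinct field elements $e_1,\dots,e_t\in\Omega$. A *walk* is a walk $(\omega_1,\dots,\omega_t)$ in the expander, and a *shift* is a pair $(a,a')\in\Omega^2$. Together they assign to each unit vector $y$ the word
$$w(y)=\big(f_y(\omega_i+a+e_ia')\big)_{i=1}^t.$$
There are $D^{O(1)}$ walks and $N^2$ shifts. We use two facts.

- **(F1)** Fix any shift and choose the walk at random. If $\langle y,y'\rangle<\zeta$, then $w(y)$ and $w(y')$ are correlated with probability at most $\tau$. Indeed, $\mathbb E f_yf_{y'}<2\zeta$, so Lemma 5 bounds the probability by $2e^{-c_E\zeta^2t/L^4}\le2\tau^2\le\tau$.
- **(F2)** Fix any walk and choose the shift at random. If $\langle v,y\rangle\ge\alpha+\delta$, then $w(y)$ and $w(v)$ are close with probability at least $1/2$.

To prove (F2), note that the sampled positions are uniform and pairwise independent. Consider the three products $[w(y),w(y)]$, $[w(v),w(v)]$ and $[w(y),w(v)]$. By Chebyshev's inequality and Lemma 6, all three are within $2\zeta$ of the corresponding true inner products, except with probability $3L^4/(t\zeta^2)\le1/2$. In that event both words are regular, and their normalized product is at least $(\alpha+\delta-2\zeta)/(1+2\zeta)\ge\alpha$.

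**Finding a cap.** For each $y\in Y$, compute the probability $\chi(y)$ that $w(y)$ and $w(y')$ are correlated, when the walk, the shift and $y'\in Y$ are uniform. This needs one histogram of words for each walk and shift, so the total time is $|Y|D^{O(1)}$. If some $\chi(y)$ exceeds $2\tau$, then by (F1) more than a $\tau$ fraction of the $y'$ have $\langle y,y'\rangle\ge\zeta$. We return the cap $e=y$.

**Finding a split.** Otherwise, some walk makes the fraction of correlated pairs at most $2\tau$ on average over the shifts. Find such a walk by enumeration and fix it. Call a shift *good* if the multiset $\{w(y):y\in Y\}$ is spread. By Markov's inequality, at least $3/4$ of the shifts are good.

Apply Lemma 10 for each good shift. Each chosen filter defines a bucket, consisting of the elements of $Y$ whose words it stores. A query $v$ lists, for each good shift, the buckets of the filters probed by $w(v)$.

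No chosen filter is heavy, so the buckets have the size required in (ii). The counts in (ii) and (iii) follow from $N^2\cdot O(t)\le N^3\le H^{\delta/2}$. Finally, let $\langle v,y\rangle\ge\alpha+\delta$. Since (F2) holds for every walk and $3/4+1/2>1$, some good shift makes $w(y)$ and $w(v)$ close. A chosen filter serves this pair, so $v$ lists a bucket containing $y$. □

### Correctness and Running Time

*Proof of Theorem 3.* **Exponents.** Let $\alpha_0=1-1/c^2$. Condition (1) reads $\sqrt{\rho_q}+\alpha_0\sqrt{\rho_u}>\sqrt{1-\alpha_0^2}$. For $\alpha=\alpha_0$, as $b$ runs over $[\alpha_0,1/\alpha_0]$, the pair $(\sigma_u,\sigma_q)$ runs over all nonnegative solutions of the corresponding equality. So some $b$ gives $\sigma_u<\rho_u$ and $\sigma_q<\rho_q$. Keep this $b$, and set
$$\alpha=1-\delta-\frac{1+\delta}{(1-\delta)^2c^2}.$$
For sufficiently small $\delta>0$ we have $0<\alpha<\alpha_0$ and, by continuity,
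$$\frac{\sigma_u+\delta}{1-\delta}<\rho_u,\qquad\frac{\sigma_q+\delta}{1-\delta}<\rho_q.\tag{4}$$

Suppose first that $r=1$ and $X\subseteq B(0,R_0)$ for a constant $R_0$. Append zero coordinates if $D$ is too small for Lemma 4, and run Build$(X,0,R_0)$. A point $x$ in a cap $e$ has $\langle x-o,e\rangle\ge\zeta R/2$, so
$$\|x-o-\zeta Re/2\|^2\le R^2-\zeta^2R^2/2+\zeta^2R^2/4=R^2(1-\zeta^2/4).$$
Hence the points of every node lie in its ball.

**Properties 2 and 3.** A leaf group has diameter at most $c-1$, so both properties hold at leaves. Suppose Step 3 of Algorithm 2 lists a group, and put $s=\|q-o\|$. Every point of the group is within $s+R\le\sqrt2c$ of $q$. By Lemma 4(i), some pivot $x$ has
$$\|q-x\|^2\le s^2+R^2+2\delta sR\le(1+\delta)(s^2+R^2)\le c^2.$$

**Property 1.** Let $\|q-x\|\le1$, and suppose the query visits a node containing $x$. We show that it either lists a group containing $x$ or visits a child containing $x$.

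At a leaf, the pivot is within $1+(c-1)=c$ of $q$, so the group is listed. At an internal node all ball children are visited. The only remaining case is that $x$ is in the group and the test in Step 3 fails. Then $R_x=\|x-o\|>(1-\delta)R$, and so
$$s^2+R_x^2>\frac{(1-\delta)^2c^2}{1+\delta}=\frac1{1-\alpha-\delta}.$$
It follows that
$$2\langle q-o,x-o\rangle\ge s^2+R_x^2-1>(\alpha+\delta)(s^2+R_x^2)\ge2(\alpha+\delta)sR_x.$$
Thus $q\ne o$, and by Lemma 4(iii) the query visits a hash child containing $x$.

**Running time.** Each cap removes a $\tau$ fraction of the remaining points, so a node has $O(\tau^{-1}\log n)$ ball children. Each ball edge shrinks the radius by a constant factor, so a path from the root has $O(1)$ ball edges. By Lemma 4(ii), the number $m$ of hash edges on a path satisfies $H^{(1-\delta)m}\le n$. In particular, only $(\log n)^{O(1)}$ sequences of edge types occur.

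Fix one such sequence. At each node, a data point enters at most one ball child and at most $H^{\sigma_u+\delta}$ hash children. A query enters $O(\tau^{-1}\log n)$ ball children and at most $H^{\sigma_q+\delta}$ hash children. Summing over the sequences, the numbers of nodes containing a given point and visited by a given query are at most
$$(\log n)^{O(1)}n^{(\sigma_u+\delta)/(1-\delta)}\quad\text{and}\quad(D\log n)^{O(1)}n^{(\sigma_q+\delta)/(1-\delta)},$$
respectively. Building a node with point set $P$ takes time $|P|D^{O(1)}\log n$, and visiting it takes time $D^{O(1)}\log n$. All the stated bounds now follow from (4).

**General inputs.** Scale so that $r=1$. Choose $c'\in(1,c)$ still satisfying (1), and $\xi\in(0,1)$ with $c'^2(1+\xi)+\xi\le c^2$. For each occupied cell $Q$ of each grid in Lemma 7, build the structure above on $\phi(X\cap Q)$, with factor $c'$ and radius $r'=\sqrt{1+\xi}$. Each data point lies in $D+1$ cells.

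A query finds a cell containing $B(q,1)$, looks it up by binary search, and passes $\phi(q)$ to its structure if the cell is occupied. By Lemma 8, distances at most 1 become at most $r'$. Embedded distances at most $c'r'$ and $2c'r'$ come from distances at most $c$ and $2c$, respectively. So all three properties carry over. □

## Efficient DBSCAN Without Randomness

We first record a standard Borůvka-style reduction from linking to near neighbor search.

**Lemma 11** (Linking)**.** *Given $m\ge2$ points and $r>0$, one can compute a partition in which points at distance at most $r$ share a part, and each part is connected by edges of length at most $cr$. The algorithm builds $O(\log^2m)$ $(c,r)$-near neighbor structures on subsets of the points, and makes at most $m$ queries to each.*

*Proof.* Start with singleton parts, all active. In each round, number the active parts. For each bit position and bit value, build a structure on the active parts whose numbers have that bit, and query it with the points of the other active parts. Each answer gives an edge of length at most $cr$.

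A part incident to no edge is farther than $r$ from every other active part, and we retire it. Merge the others along the edges. The number of active parts at least halves. □

**Theorem 12** (Deterministic DBSCAN)**.** *Let $c>1$, $\rho>1/(2c^2-1)$, $\gamma\in(0,1]$ and $\delta>0$ be constants. For every input $(X,\varepsilon,k)$ one can deterministically compute:*

- *(a) a $c$-approximate DBSCAN clustering in time $kD^{O(1)}n^{1+\rho}$;*
- *(b) an $8c$-approximate DBSCAN clustering in time $D^{O(1)}n^{1+3\rho}$;*
- *(c) if $k\ge n^\gamma$, an $O(\gamma^{-2})$-approximate DBSCAN clustering in time $D^{O(1)}n^{1+\delta}$, where the constant in the approximation factor is absolute.*

*Proof.* In (a) and (b) we apply Theorem 3 with $\rho_u=\rho_q$ strictly between $1/(2c^2-1)$ and $\rho$. The slack absorbs logarithmic factors. Once $\hat C$ is known, Lemma 11 with $r=\varepsilon$ partitions it, and one more structure on $\hat C$ attaches the other points. So it suffices to find $\hat C$.

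**(a)** Put $X$ at the leaves of a balanced binary tree, and build a $(c,\varepsilon)$-near neighbor structure for each subtree. For each $x\in X$, query the root, and query both children of any node that returns a point. Stop and put $x$ in $\hat C$ as soon as $k$ distinct points have been returned.

All returned points lie in $B(x,c\varepsilon)$, and a search that runs to completion returns all of $X\cap B(x,\varepsilon)$. Hence $C_\varepsilon\subseteq\hat C\subseteq C_{c\varepsilon}$. A point can be returned at only $O(\log n)$ nodes, so each search makes $O(k\log n)$ queries.

**(b)** Build the structure of Theorem 3 with $r=\varepsilon$, and query every data point. For each group listed at least once, form a *block* consisting of its members and the points that listed it. Blocks have diameter at most $4c\varepsilon$, and any two points within distance $\varepsilon$ share a block. Each point lies in at most $\Delta=D^{O(1)}n^\rho$ blocks.

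Call a block *big* if it has at least $k/\Delta$ points. There are at most $n\Delta^2/k$ big blocks. For each one, scan it and then the blocks that meet it, stopping as soon as $k$ distinct points have been seen. Each point is seen at most $\Delta$ times, so this costs $O(k\Delta)$. If the scan reaches $k$ points, add the big block to $\hat C$. The total cost is $O(n\Delta^3)$.

Every added point has $k$ points within distance $8c\varepsilon$. Conversely, let $x\in C_\varepsilon$. The blocks containing $x$ cover $X\cap B(x,\varepsilon)$, so one of them is big. All of them meet that block, so its scan reaches $k$ points.

**(c)** Here we set $c=4/\sqrt\gamma$, assume $\delta\le\gamma/4$, and suppress factors $D^{O(1)}$. Both $(\rho_u,\rho_q)=(\delta,\gamma/4)$ and $(\gamma/4,\delta)$ satisfy (1). Call the resulting structures *light* and *fast*, respectively. We select representatives in three steps and then label the points.

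1. Build a light structure on $X$ with radius $\varepsilon$. Let $\ell=n^{\gamma/4}$ be its bound on the length of a list. Form $Y_1$ by taking one point from each group of size at least $k/\ell$. Then $|Y_1|\le n^{1+\delta}\ell/k\le n^{1-\gamma/2}$. The list of any $x\in C_\varepsilon$ contains such a group, so $x$ is within $2c\varepsilon$ of some $y\in Y_1$.

2. Build a light structure on $X$ with radius $3c\varepsilon$, and query the points of $Y_1$ in turn. Put a point in $Y_2$ if the sizes of its listed groups sum to at least $k$, and none of these groups was listed by an earlier member of $Y_2$. Then $|Y_2|\le n^{1+\delta}/k$. For $x$ and $y$ as above, the list of $y$ covers $X\cap B(x,\varepsilon)$. So $y$ either joins $Y_2$ or shares a group with a member of $Y_2$, and in both cases it is within $12c^2\varepsilon$ of some $y'\in Y_2$. Hence $B(x,\varepsilon)\subseteq B(y',r)$, where $r=15c^2\varepsilon$.

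3. Build a light structure on $X$ with radius $r$. For each point of $Y_2$, scan its listed groups, and put it in $Y_3$ as soon as $k$ distinct points have been seen. This costs $n^{\gamma/4}+kn^\delta$ per point, and $n^{1+2\delta}$ in total. Every $y'$ as above joins $Y_3$, and $Y_3\subseteq C_{2cr}$.

4. Build a fast structure on $Y_3$ with radius $r$, and query all of $X$. Let $\hat C$ be the set of points $x$ that receive an answer $a(x)$. Apply Lemma 11 to $Y_3$ with radius $3cr$, using fast structures, and put $x$ in the part of $a(x)$. Since $|Y_3|^{1+\gamma/4}\le n$, this takes time $n^{1+\delta}$.

The set $\hat C$ contains every point within distance $\varepsilon$ of $C_\varepsilon$, and is contained in $C_{3cr}$. If $x,x'\in\hat C$ are within distance $\varepsilon$, then $\|a(x)-a(x')\|\le2cr+\varepsilon\le3cr$, so they share a part. Each part lies in one component of $G_{3c^2r}$. The approximation factor is therefore $45c^4=O(\gamma^{-2})$. Replacing $\delta$ by $\delta/2$ gives the stated time. □

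## Logarithmic Query Time

Theorem 3 does not reach logarithmic query time, and its power of $D$ depends on the parameters. With more preprocessing we can remove either limitation. The tool is a deterministic dimension reduction that works for queries not known in advance. It combines the repeated thinning used for $\epsilon$-approximations (Matoušek 1995) with an inner product argument in the style of the Johnson bound. Write $\mathbb E_S$ for the average over a set $S$.

**Lemma 13.** *Fix $\xi>0$. Let $N$ be a power of two, and let $u_1,\dots,u_n$ map $[N]=\{1,\dots,N\}$ to the unit ball of $\mathbb R^3$. In deterministic time $n^2N^{O(1)}$, with an absolute exponent, one can find at most $N^2$ sets $S\subseteq[N]$ of size $O(\log(nN))$ with the following property. For every map $v$ from $[N]$ to the unit ball, one of the sets satisfies*
$$\big|\mathbb E_S\langle v,u_i\rangle-\mathbb E_{[N]}\langle v,u_i\rangle\big|\le\xi\qquad\text{for all }i=1,\dots,n.$$

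*Proof.* Let $\ell=2\ln(4n^2N^2)$. We first describe one thinning step. It applies to a set $S$ and an integer $B\ge2$, where $|S|$ and $B$ are powers of two and $|S|\ge B^5\ell$.

Divide $S$ into pieces of size $B$. A *transversal* $S'$ takes one element from each piece. Its weight function $w=B\mathbf 1_{S'}-1$ satisfies $|w|\le B$, $\mathbb E_Sw^2\le B$, and $\mathbb E_{S'}h-\mathbb E_Sh=\mathbb E_S[wh]$ for every $h$. We choose $K=B^2$ transversals whose weight functions satisfy
$$\big|\mathbb E_S[w_lw_m\langle u_i,u_{i'}\rangle]\big|\le1/B\qquad\text{for all }l<m\text{ and all }i,i'.\tag{5}$$

Given the earlier transversals, (5) asks the next one to estimate the means of at most $n^2N^2$ functions, each bounded by $B$, to within $1/B$. By Hoeffding's inequality, a random transversal fails for a given function with probability at most $2e^{-|S|/(2B^5)}\le1/(2n^2N^2)$. The exponential moments in this bound factor over the pieces. Conditional expectations therefore find a suitable transversal in time $n^2N^{O(1)}$.

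We claim that for every $v$, some transversal has error at most $\sqrt{2/B}$ for all $i$. Otherwise there are indices $i_l$ and signs $s_l$ for which Cauchy–Schwarz and (5) give
$$K\sqrt{2/B}<\mathbb E_S\Big\langle v,\sum_{l=1}^Ks_lw_lu_{i_l}\Big\rangle\le\sqrt{KB+K^2/B}=K\sqrt{2/B},$$
a contradiction.

Start from $[N]$ and thin recursively, each time using the largest power of two $B$ with $B^5\ell\le|S|$. Stop when $|S|<B_0^5\ell$, where $B_0\ge\max(32,25/\xi^2)$ is a constant power of two. Every branch uses the same sequence of values of $B$, and their product is at most $N$. So there are at most $N^2$ final sets.

Each step divides $|S|$ by at least 32, so the values of $B$ strictly decrease. Along the branch supplied by the claim, the total error is at most $\sum_{m\ge0}\sqrt{2/(2^mB_0)}\le5/\sqrt{B_0}\le\xi$. □

**Theorem 14.** *There is an absolute constant $A$ such that, for every constant $c>1$, there are deterministic $(c,r)$-near neighbor structures with the following bounds.*

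- *(a) Preprocessing time $(nD)^{O(1)}$, with exponent depending on $c$, and query time $O(D^A\log n)$.*
- *(b) For any constants $\rho_u,\rho_q>0$ satisfying (1), size $O(D^An^{1+\rho_u})$, query time $O(D^An^{\rho_q})$, and preprocessing time $O(D^A(n^2+n^{1+\rho_u}))$.*

*Proof.* Scale so that $r=1$, and work within one cell of Lemma 7 as before. Let $\xi>0$ be a small constant. Apply Lemma 8, scale into the unit ball, apply Lemma 6 with a sufficiently small constant $\zeta$, and undo the scaling. Each point $x$ of the cell becomes a string $F_x$ of length $N=O(D^{24})$ over a fixed finite set of reals, with $\mathbb E_{[N]}(F_q-F_x)^2$ within $\xi$ of $\|\phi(q)-\phi(x)\|^2$.

Since $(a-a')^2=\langle(a^2,a,1),(1,-2a',a'^2)\rangle$, Lemma 13 applies after scaling by a constant. It gives at most $N^2$ sets of size $O(\log(nD))$. For every $q$ in the cell, one of these sets $S$ satisfies
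$$\min(\|q-x\|,3c)^2-3\xi\le\mathbb E_S(F_q-F_x)^2\le\|q-x\|^2+3\xi\tag{6}$$
for all data points $x$ in the cell.

For (a), store a table for each $S$. For every possible restriction of a query string to $S$, it records a data point minimizing $\mathbb E_S(F_q-F_x)^2$. Each table has $(nD)^{O(1)}$ entries. A query reads one entry per table and checks the true distances. If it has a neighbor within distance 1, the set satisfying (6) supplies a point within distance $c$, provided $1+6\xi\le c^2$.

For (b), replace each table by the structure of Theorem 3 on the vectors $F_x|_S/\sqrt{|S|}$, with radius $\sqrt{1+3\xi}$. Use a factor $c'\in(1,c)$ and slightly smaller exponents that still satisfy (1), and choose $\xi$ with $c'^2(1+3\xi)+3\xi\le c^2$. Correctness again follows from (6). The dimension is now $O(\log(nD))$, so its fixed power is absorbed by the slack in the exponents and one extra factor of $D$. □

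**Remark 15.** On $\{0,1\}^D$, Hamming distance is squared Euclidean distance and takes only $D+1$ values. Theorem 14(a) therefore gives deterministic approximate *nearest* neighbor search in Hamming space for every constant factor above 1, with polynomial preprocessing and query time $D^{O(1)}\log n$. This improves on the factor 3 of Indyk (2000).

We leave open whether the preprocessing time of Theorem 3 can be attained with an absolute power of $D$ when $\rho_u<1$.
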